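# Exact splittings and time-adaptive SympNets for autonomous Hamiltonian systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A time-adaptive SympNet is a splitting method with learned stages, and the known approximation theorems use more and more stages as the error tends to zero. We ask whether finitely many stages can be exact if each acts in its own canonical coordinates, chosen independently of the step size. The answer depends on the equilibria. On a compact set without equilibria, the flow of any smooth Hamiltonian on $\mathbb R^{2d}$, even a non-separable or chaotic one, is exactly a composition of $N(d)$ conjugated translations, for all step sizes at once. Hence $N(d)$ step-size dependent neurons suffice there for approximation in every $C^r$ norm. At a generic equilibrium, no finite number of stages is exact.

**Keywords:** Hamiltonian systems, splitting methods, SympNets, Birkhoff normal form

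**Novelty statement:**
- We construct exact splittings away from equilibria, with a number of stages that depends only on the dimension.
- We deduce an approximation theorem in which the number of step-size dependent modules is independent of the Hamiltonian, the accuracy, the norm and the range of step sizes.
- We show that for a generic Hamiltonian the absence of equilibria is also necessary for an exact splitting.

## 1 Introduction

SympNets [11] compose shears and approximate symplectic maps by a theorem of Turaev [14]. In their time-adaptive version the shears are proportional to the step size $h$. Janik and Benner [10] prove that such networks approximate separable flows in $C^r([0,T]\times W)$, using $O(1/\epsilon)$ modules for accuracy $\epsilon$. They also introduce TLA-SympNets, whose stages have the form $v^{-1}\circ w(h,\cdot)\circ v$ with a linear map $v$ that does not depend on $h$.

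If $v$ is allowed to be nonlinear, every stage is a shear in its own canonical coordinates. We ask whether the splitting error can then vanish altogether. That is, can the flow $\Phi$ of a Hamiltonian $H$ be written as
$$\Phi_h=\varphi^{F_k}_h\circ\dots\circ\varphi^{F_1}_h \tag{1}$$
with Hamiltonians $F_i$ that are independent of $h$ and generate conjugated shears? This problem is overdetermined, since $k$ functions of $2d$ variables must satisfy an identity in $2d+1$ variables.

The closest results that we know are the following. Tapley [13] and Berger and Turaev [2] approximate non-separable flows by shears, with no bound on their number. He [9] studies a single nonlinearly conjugated stage and notes that it represents only integrable dynamics. Exact splittings are known for quadratic Hamiltonians, with coefficients that depend nonlinearly on $h$ [3]. Two weaker forms of (1) have analogues in symplectic topology. For one fixed $h$, a compactly supported Hamiltonian diffeomorphism of $\mathbb R^{2d}$ is a product of three autonomous ones [4]. To first order in $h$, a mean-zero function on a closed connected symplectic manifold is a finite sum of pullbacks of any given non-zero one [5]. Finally, (1) is immediate near a single regular point, or after adding a degree of freedom and writing $H=(H+p_{d+1})-p_{d+1}$. We work globally and do not extend the phase space.

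We borrow several ideas. Fragmentation and displacement are standard in the study of diffeomorphism groups [1, 6]. Obtaining uniform transversality one color at a time is Donaldson's scheme [7]. Storing many maps in distant parts of one map appears in [14]. The linearization of (1) resembles the abelian relations of web geometry [12].

Section 2 collects notation and tools, and Section 3 proves the exact splitting theorem. In Section 4 we apply it to networks and prove the obstruction at equilibria. Section 5 gives examples, and Section 6 lists open questions.

## 2 Preliminaries

### 2.1 Notation

All functions are smooth. We write $x=(p,q)$ and $X_F=(-\partial_qF,\partial_pF)$, and $\varphi^F_t$ is the flow of $X_F$, so that $\Phi=\varphi^H$. Juxtaposition of maps means composition. The group of symplectic diffeomorphisms of $\mathbb R^{2d}$ is $\operatorname{Symp}$, and $T_t=\varphi_t^{p_1}$ is the translation of $q_1$ by $t$. Balls are closed and Euclidean, and $\lambda B$ is the concentric ball with $\lambda$ times the radius of $B$.

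**Definition 1.** A Hamiltonian is **free** if it equals $p_1\circ v$ for some $v\in\operatorname{Symp}$. Its flow is then $v^{-1}T_tv$. A **word of length $k$** is a family
$$\psi_t=v_kD^k_tv_{k-1}\cdots v_1D^1_tv_0,\qquad v_i\in\operatorname{Symp},\quad D^i_t=\varphi_t^{g_i(p_1)},$$
with bounded derivatives $g_i'$. The word is **compact** if all $v_i$ and all $g_i:\mathbb R\to\mathbb R$ have compact support.

### 2.2 Symplectic tools

We use two standard facts. First, every $v\in\operatorname{Symp}$ agrees on any given compact set with a compactly supported element of $\operatorname{Symp}$, obtained by cutting off a Hamiltonian isotopy from the identity to $v$. The second is Banyaga's fragmentation lemma [1]. Given an open cover of an open ball, every compactly supported Hamiltonian diffeomorphism of the ball is a finite product of Hamiltonian diffeomorphisms, each compactly supported in one member of the cover.

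**Lemma 1.**
(a) If $F$ has compact support and $\sup|\partial_{p_1}F|<1$, then $p_1+F$ is free.
(b) If a word of length $k$ satisfies $\psi_0=\mathrm{id}$ on a set $Q$, then on $Q$ it is a composition of $2k$ free flows.

*Proof.* (a) Along $\varphi=\varphi^{p_1+F}$, the velocity $\dot q_1$ has a positive lower bound. So on each compact set, $T_t\varphi_{-t}$ and $\varphi_tT_{-t}$ are independent of $t$ for large $t$. Their limits $v$ and $v^{-1}$ are mutually inverse symplectic maps, and conservation of energy gives $p_1\circ v=p_1+F$.

(b) The family $\psi_t\psi_0^{-1}$ is a product of conjugates of the $D^i_t$. For large $M$, the function $g_i(p_1)$ is the sum of the commuting functions $g_i(p_1)+Mp_1$ and $-Mp_1$. Both have the form $f(p_1)$ with a diffeomorphism $f$ of $\mathbb R$. They are free by the change of variables $(p_1,q_1)\mapsto(f(p_1),q_1/f'(p_1))$. ∎

**Lemma 2.** Let $G_0,G_1,F_0,F_1$ have complete flows. Suppose that $G_0-G_1=F_0-F_1$ is supported in a compact set $C$, and that $G_0=F_0$ near $C$. Then for small $|t|$,
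$$\varphi^{G_1}_{-t}\varphi^{G_0}_t=\varphi^{F_1}_{-t}\varphi^{F_0}_t\quad\text{on }\mathbb R^{2d}.$$

*Proof.* The two sides are generated by $(G_0-G_1)\circ\varphi_t^{G_1}$ and $(F_0-F_1)\circ\varphi^{F_1}_t$. These functions coincide for small $|t|$, because then $\varphi^{G_1}_{-t}=\varphi^{F_1}_{-t}$ on $C$. ∎

**Lemma 3.** Let $B_\alpha$ be finitely many disjoint balls. Let $A_\alpha$ be affine maps with linear part in $U(d)$, such that the balls $A_\alpha B_\alpha$ are disjoint. Then some compactly supported $v\in\operatorname{Symp}$ equals $A_\alpha$ on each $B_\alpha$.

*Proof.* Since $2d\ge2$, the two configurations of centers are joined by a path without collisions. Dilate the first configuration by a large factor, follow the dilated path, and contract again. The balls, whose radii are kept fixed, stay disjoint. As $U(d)$ is connected, we can also rotate them on the way. Each motion is generated by a time-dependent Hamiltonian, which we cut off near the moving ball. ∎

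## 3 Exact splitting away from equilibria

**Theorem 1 (Exact splitting).** For every $d$ there is $N(d)\in\mathbb N$ with the following property. Let $H\in C^\infty(\mathbb R^{2d})$ have no critical point in the compact set $W$. Then there are $k\le N(d)$ free Hamiltonians $F_i$ such that
$$\Phi_h(x)=\varphi^{F_k}_h\cdots\varphi^{F_1}_h(x)$$
for all $h\in\mathbb R$ and all $x$ whose trajectory stays in $W$ between the times $0$ and $h$.

We prepare the proof with five lemmata. The plan is to write $H$ as a sum of commuting functions that live on energy bands, and to cut these bands into small cells. All cells of one color are then treated by the same stages.

Call $G$ **straight** on a ball $B$ if $G=g\circ\rho$ on $B$, where $g\in C^\infty(\mathbb R)$ and $|\nabla\rho-e|\le1/10$ on $2B$ for some unit vector $e$. No bound on $g$ is required, and constants are straight.

**Lemma 4.** If $G$ is straight on each of finitely many disjoint balls, then on their union $G=g(p_1\circ v)$, with compactly supported $g$ and $v\in\operatorname{Symp}$.

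*Proof.* Write $G=g_\alpha\circ\rho_\alpha$ on the ball $B_\alpha$ of radius $r_\alpha$. By Lemma 3 we may assume that $e_\alpha=\nabla p_1$ and that the $p_1$-coordinates of the centers are far apart. Shifting the argument of $g_\alpha$, we let $\rho_\alpha-p_1$ vanish at the center. Then $|\rho_\alpha-p_1|\le r_\alpha/5$ on $2B_\alpha$.

Take cutoffs $\chi_\alpha$ supported in $2B_\alpha$, equal to $1$ on $B_\alpha$, with $|\nabla\chi_\alpha|\le2/r_\alpha$. Then $F=\sum_\alpha\chi_\alpha(\rho_\alpha-p_1)$ satisfies $|\nabla F|\le1/2$, so $p_1+F=p_1\circ v$ by Lemma 1. This function equals $\rho_\alpha$ on $B_\alpha$, and the intervals $\rho_\alpha(B_\alpha)$ are disjoint. Choose $g=g_\alpha$ on these intervals and cut off $v$. ∎

**Lemma 5.** For $0<r<1$ there is $m=m(d,r)$ with the following property. Let $B_\alpha$ be finitely many balls of radii $r_\alpha$ such that the $5B_\alpha$ are disjoint. Let $G$ be supported in $\bigcup B_\alpha$ and straight on every ball of radius $rr_\alpha$ contained in $5B_\alpha$. Then for every sufficiently long vector $a$, the flow of $G-G(\cdot-a)$ equals a compact word of length $2m$ for small $|t|$.

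*Proof.* Fix a Hamiltonian diffeomorphism $\kappa$, compactly supported in the open ball of radius $5$, that translates the unit ball by a vector of length $3$. Fragment it as $\kappa_m\cdots\kappa_1$, where each $\kappa_i$ is supported in the interior of a ball of radius $r$ inside the ball of radius $5$. This defines $m$.

Let $K_i$ act on each $5B_\alpha$ as the rescaled copy of $\kappa_i$, and as the identity elsewhere. Lemma 3 gives a map $K_{m+1}$ that is the identity on every $B_\alpha$ and translates each $K_m\cdots K_1B_\alpha$ to $B_\alpha+a$.

Put $c_t(v)=v\varphi^G_{-t}v^{-1}\varphi^G_t=\varphi_{-t}^{G\circ v^{-1}}\varphi_t^G$. Then
$$c_t(vv')=v\,c_t(v')\,v^{-1}c_t(v),\tag{2}$$
and $c_t(K_{m+1}\cdots K_1)$ is the flow of $G-G(\cdot-a)$.

We have $c_t(K_{m+1})=\mathrm{id}$, since $K_{m+1}$ preserves $G$. For $i\le m$, Lemma 4 gives a function $F=g(p_1\circ v)$ equal to $G$ near $\operatorname{supp}K_i$. By Lemma 2, $c_t(K_i)=K_i\varphi^F_{-t}K_i^{-1}\varphi^F_t$ for small $|t|$. This is a compact word of length $2$, and (2) finishes the proof. ∎

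The next lemma passes from small step sizes to all step sizes.

**Lemma 6.** Let $G$ have compact support, and let $\varphi^G_t$ equal a compact word $\psi_t$ of length $k$ for small $|t|$. For every compact $Q$ there is a word of length $3k+8$ that equals $\varphi_h^G$ on $Q$ for all $h\in\mathbb R$.

*Proof.* Choose $\Delta>0$ such that $\psi_t=\varphi^G_t$ for $|t|\le8\Delta$. Choose $R$ such that $(-R,R)^{2d}$ contains $Q$ and the supports of $G$ and the $v_i$, and such that $\operatorname{supp}g_i\subset(-R,R)$. For $j\in\mathbb Z$, let $U_j$ translate $p_1$ by $4Rj$, and let $S_j=\{|p_1-4Rj|\le R\}$. Define maps that are the identity outside these slabs and satisfy
$$\Pi_h=U_j\varphi^G_hU_{-j},\qquad \Lambda^\nu_h=U_j\,\psi_{h-j\Delta/\nu}\,\varphi^G_{j\Delta/\nu}\,U_{-j}\qquad\text{on }S_j,\quad \nu=1,2.$$
Each $\Lambda^\nu$ is a word of length $k$. Indeed, $D^i_{h-j\Delta/\nu}=D^i_{-j\Delta/\nu}D^i_h$, the factors independent of $h$ can be assembled slab by slab, and the copies of $D^i_h$ form the flow of $\sum_jg_i(p_1-4Rj)$. With $u=h/\Delta$ we have
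$$\Lambda_h^\nu=\Pi_h\quad\text{on }S_j\text{ whenever }|j-\nu u|\le8.\tag{3}$$

Let $\beta$ be smooth and nondecreasing, with $\beta(s)=j$ for $|s-j|\le3/8$, and let $\gamma(s)=\beta(s-1/2)$. Let $A_h$ and $C_h$ add $4R\beta(u+q_1/(8R))$ and $4R\gamma(u+q_1/(8R))$, respectively, to $p_1$. Each is a fixed shear conjugated by $T_{8Rh/\Delta}$, hence a word of length $2$.

The maps $A_h,C_h,\Pi_h$ preserve $Z=\{|q_1|\le R\}$ and commute with all $U_j$. On $[u-1/8,u+1/8]$, one of $\beta,\gamma$ is a constant integer. So for each $h$, one of $A_h,C_h$ equals some $U_j$ on $Z$. In either case
$$A_h^{-1}\,\Pi_h\,C_h^{-1}\,\Pi_h^{-1}\,A_h\,\Pi_h\,C_h=\Pi_h\quad\text{on }Z.\tag{4}$$

Now follow the quantity $p_1/(4R)$ through the left side, starting in $Q$. Each shear changes it by $\pm u$ up to an error of $5/4$, and each $\Pi_h^{\pm1}$ changes it by at most $1/2$. At the three factors $\Pi_h^{\pm1}$ it is therefore within $5$ of $u$, $2u$ and $u$, respectively. By (3) we may replace these factors by $\Lambda^1_h$, $(\Lambda_h^2)^{-1}$ and $\Lambda^1_h$. Since $\Pi_h=\varphi^G_h$ on $Q$, this gives the required word. ∎

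Call $\rho$ **$\eta$-transverse** on a set if $|\rho|+|\nabla\rho|\ge\eta$ there.

**Lemma 7.** Let $B$ be a ball, let $b\ge0$ be smooth on $\mathbb R^{2d}$, and let $M,\eta>0$. There is $\eta'>0$ such that, for every $\rho$ that is $\eta$-transverse on $B$ with $\|\rho\|_{C^{2d+2}(B)}\le M$, some $\lambda\in[2,3]$ makes $\rho+\lambda b$ $\eta'$-transverse on $B$.

*Proof.* The admissible $\rho$ have compact closure in $C^{2d+1}(B)$. On this closure, the function
$$\rho\mapsto\max_{\lambda\in[2,3]}\min_B\big(|\rho+\lambda b|+|\nabla(\rho+\lambda b)|\big)$$
is continuous, so it suffices to show that it is positive. Where $b=0$, also $\nabla b=0$, and $\rho+\lambda b$ has no degenerate zero. Where $b>0$, a degenerate zero makes $\lambda$ a critical value of $-\rho/b$. By Sard's theorem, almost no $\lambda$ is such a value. ∎

**Lemma 8.** There are integers $n\ge4$ and $k_0$, depending only on $d$, with the following property. Let $H$ have compact sublevel sets, let $C$ be a compact set of regular values, and let $\delta>0$ be small enough in terms of $H$ and $C$. Let $E_1<\dots<E_{2K}$ lie in $C$, at least $2\delta$ apart. Let $g_1,\dots,g_K$ be smooth, constant on $(-\infty,-1/n]$ and zero on $[1/n,\infty)$. Put
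$$G=\sum_{j=1}^Kg_j\big(\max\{E_{2j-1}-H,\;H-E_{2j}\}/\delta\big).$$
Then on any compact $Q$, the flow $\varphi^G_h$ equals a word of length at most $k_0$ for all $h\in\mathbb R$.

*Proof.* Fix an odd nondecreasing function $S$ with $S(s)=s$ for $|s|\le1/2$ and $S(s)=1$ for $s\ge3/4$. Let $s(E)$ be the distance from $E$ to $\{E_1,\dots,E_{2K}\}$, taken negative on the intervals $(E_{2j-1},E_{2j})$. The function $\rho_0=S(s(H)/\delta)\ge-1$ is smooth.

The set $\{\rho_0\le1/n\}$ consists of $K$ energy bands, whose energies are more than $\delta$ apart. For smooth $\rho\ge\rho_0$, let $G[\rho]$ equal $g_j(\rho)$ on the $j$-th band and zero elsewhere. This function is smooth, and $G[\rho_0]=G$. We will raise $\rho_0$ in boundedly many steps until $G[\rho]$ vanishes.

*Step 1: the cover.* Let $c>0$ bound $|\nabla H|$ from below on the preimage of a neighborhood of $C$, and put
$$r(x)=\frac{\delta}{100\max\{|\nabla H(x)|,c\}}.$$
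In $\Omega=\{H\le\max C+1\}$ choose a maximal set of centers $y_\alpha$ such that the balls $\frac18B_\alpha$ are disjoint, where $B_\alpha$ has radius $r(y_\alpha)$. For small $\delta$, the function $r$ varies near $\Omega$ by a factor of at most $2$ over distances up to $100\sup r$. Hence the balls $\frac12B_\alpha$ cover $\Omega$. By volume comparison, each $15B_\alpha$ meets a number of others bounded in terms of $d$. We can therefore color the balls with $\mu=\mu(d)$ colors so that the $15B_\alpha$ of each color are disjoint.

In what follows, norms and transversality on $3B_\alpha$ refer to coordinates in which $B_\alpha$ is the unit ball. In these coordinates $H/\delta$ has gradient at most $1/50$ and higher derivatives $O(\delta)$. Thus $3B_\alpha$ meets at most one band. Let $g_\alpha$ be the corresponding $g_j$, or zero if there is none. Moreover, $\rho_0$ is $1/400$-transverse on $3B_\alpha$, and its $C^{2d+2}$ norm there is bounded in terms of $d$.

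*Step 2: raising $\rho_0$.* Fix functions $b,\tilde b$ with values in $[0,1]$. Let $b$ be supported in the unit ball and equal $1$ for $|x|\le1/2$. Let $\tilde b$ vanish for $|x|\le2$ and equal $1$ for $|x|\ge5/2$. With their rescaled copies $b_\alpha,\tilde b_\alpha$, define
$$\rho_i=\rho_{i-1}+\sum_{\alpha\text{ of color }i}\lambda_\alpha b_\alpha,\qquad i=1,\dots,\mu,$$
where $\lambda_\alpha\in[2,3]$ is given by Lemma 7 on $3B_\alpha$. The $C^{2d+2}$ norms stay bounded in terms of $d$, because at most $\mu$ bumps of comparable size overlap at any point. The coordinates of overlapping balls change a transversality constant by a factor of at most $2$. By induction, all $\rho_i$ are transverse on all $3B_\alpha$, with a constant depending only on $d$. Also $\rho_\mu\ge1$ on $\Omega$, so $G[\rho_\mu]=0$.

For $\alpha$ of color $i$, apply Lemma 7 to $\rho_{i-1}$ and $\tilde b$ to obtain $\tilde\lambda_\alpha$. On $3B_\alpha$ set
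$$\rho^-_\alpha=\rho_{i-1}+\tilde\lambda_\alpha\tilde b_\alpha,\qquad\rho^+_\alpha=\rho_i+\tilde\lambda_\alpha\tilde b_\alpha .$$
The function $\rho_\alpha^+$ equals $\rho_i$ on $2B_\alpha$ and $\rho_\alpha^-$ outside $B_\alpha$. So both functions are $\eta$-transverse, with Hessians bounded by $M$, where $\eta$ and $M$ depend only on $d$. The construction of these constants did not involve $n$. We now fix $n\ge\max\{4,2/\eta\}$.

*Step 3: the cells.* The function $g_\alpha(\rho_\alpha^\pm)$ vanishes outside $\frac52B_\alpha$. Extend it by zero, and let $G_i^\pm$ be the sum of these functions over color $i$.

Suppose that $g_\alpha(\rho_\alpha^\pm)$ is not constant on a ball of rescaled radius $r_0=\min\{1/10,\eta/(60M)\}$. Then this ball contains a point $y\in\frac52B_\alpha$ with $|\rho^\pm_\alpha(y)|\le1/n$, and so $|\nabla\rho_\alpha^\pm(y)|\ge\eta/2$. On the doubled ball, the gradient differs from its value at $y$ by at most $3r_0M\le\eta/20$. Hence the function is straight on every ball of rescaled radius $r_0$. Lemma 5 thus applies to $G_i^\pm$ and the balls $3B_\alpha$, with $m=m(d,r_0/3)$.

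By Lemma 2,
$$\varphi_{-t}^{G[\rho_i]}\varphi_t^{G[\rho_{i-1}]}=\varphi_{-t}^{G_i^+}\varphi_t^{G_i^-}$$
for small $|t|$. Multiplying these identities gives
$$\varphi^G_t=\varphi_{-t}^{G_\mu^+}\varphi_t^{G_\mu^-}\cdots\varphi_{-t}^{G_1^+}\varphi_t^{G_1^-}.$$
Replace each $G_i^\pm$ by $G_i^\pm-G_i^\pm(\cdot-a_i^\pm)$. Choose the vectors $a_i^\pm$ so that the translated supports are far from each other, from $Q$ and from all the balls. The added flows commute with all other factors, so the product becomes the flow of
$$\hat G=G+\sum_i\big(G_i^+(\cdot-a_i^+)-G_i^-(\cdot-a_i^-)\big).$$
By Lemma 5, this flow is a compact word of length $4\mu m$ for small $|t|$. On $Q$ it equals $\varphi^G$ for all times. Lemma 6 now gives the claim with $k_0=12\mu m+8$. ∎

*Proof of Theorem 1.* Choose a Morse function $H_1$ that equals $H$ near $W$ and $|x|^2$ outside a ball. Its finitely many critical points lie outside $W$. Add a small multiple of a cutoff that equals $1$ near these points and vanishes near $W$. This gives a second such function $H_2$ that has no critical value in common with $H_1$.

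Choose $\chi_1,\chi_2\ge0$ with $\chi_1+\chi_2=1$ on $H(W)$, where $\chi_\nu$ is compactly supported in the regular values of $H_\nu$. Let $f_\nu'=\chi_\nu$. On a trajectory segment of energy $E$ in $W$, the time-$h$ map of $f_\nu(H_\nu)$ advances by the time $\chi_\nu(E)h$. Hence
$$\Phi_h(x)=\varphi_h^{f_2(H_2)}\varphi_h^{f_1(H_1)}(x)$$
for the pairs $(h,x)$ in the theorem, and the intermediate point lies in $W$. It remains to represent each factor on $W$. We drop the index $\nu$.

Let $\Omega$ be a sublevel set containing $W$. Let $E_*$ be a regular value that exceeds $H(\Omega)$ and $\operatorname{supp}\chi$ by more than $2$. Let $C$ consist of $E_*$ and a small compact neighborhood of $\operatorname{supp}\chi$, and take $\delta$ small.

Use a partition of unity subordinate to the intervals of radius $\delta/n$ around the points $j\delta/n$, and group the indices $j$ modulo $2n$. This writes $\chi$ as a sum of $2n$ functions. Each of them, say $\tilde\chi$, is supported within $\delta/n$ of points $E_1<\dots<E_K$ of $C$ that are at least $2\delta$ apart. Put $E_{K+1}=E_*$, $\beta_0=0$ and
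$$\beta_j(E)=g_j\big(\max\{E_j-E,\;E-E_{j+1}\}/\delta\big),\qquad j=1,\dots,K,$$
with $g_j$ as in Lemma 8.

Near $E_j$, the derivative $\beta_j'$ can be any function supported within $\delta/n$ of $E_j$. So we can choose the $g_j$ recursively such that $\beta'_{j-1}+\beta_j'=\tilde\chi$ near $E_j$. Then $\sum_j\beta_j'=\tilde\chi$ below $E_*-1$. Lemma 8 applies separately to the sums of the $\beta_j(H)$ over odd and over even $j$.

Near $\Omega$, the function $f(H)$ is therefore, up to a constant, a sum of $4n$ functions covered by Lemma 8. Their flows commute and preserve $\Omega$. Lemma 1(b) completes the proof with $N(d)=16nk_0$. ∎

## 4 Theory of conjugated time-adaptive SympNets

### 4.1 Architecture

We use the activation $\sigma=\tanh$. A time-adaptive gradient module [10, 11] is a map
$$w(h,(p,q))=\big(p,\;q+hK^T\operatorname{diag}(a)\,\sigma(Kp+b)\big),$$
or its counterpart with $p$ and $q$ exchanged. Its width is the number of rows of $K$. A G-SympNet is a composition of such modules with $h=1$, and its inverse is explicit.

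**Definition 2.** A **conjugated TSympNet with $k$ stages** is a map
$$\psi(h,\cdot)=v_k^{-1}w_k(h,\cdot)v_k\cdots v_1^{-1}w_1(h,\cdot)v_1,$$
where the $v_i$ are G-SympNets and the $w_i$ are time-adaptive gradient modules.

### 4.2 Universal approximation theorem

**Theorem 2.** Let $H\in C^\infty(\mathbb R^{2d})$ have no critical point in the compact set $W$, and let the solutions starting in $W$ exist on $[0,T]$. For all $r\in\mathbb N$ and $\epsilon>0$ there is a conjugated TSympNet $\psi$ with at most $N(d)$ stages, whose modules $w_i$ have width one, such that
$$\|\Phi-\psi\|_{C^r([0,T]\times W)}<\epsilon .$$

*Proof.* The set $\Phi([0,T]\times W)$ has a compact neighborhood without equilibria. By Theorem 1, $\Phi$ is a product of at most $N(d)$ flows $\bar v_i^{-1}T_h\bar v_i$ near $[0,T]\times W$.

G-SympNets approximate every element of $\operatorname{Symp}$ in every $C^r$ norm on every compact set ([11, Theorem 5], based on [14] as corrected in [10]). So they converge to $\bar v_i$ in $C^\infty_{\rm loc}$ along some sequence. As all these maps are diffeomorphisms, the inverses converge too. The module of width one that adds $h\,\sigma(\tau p_1+1)/\sigma(1)$ to $q_1$ tends to $T_h$ as $\tau\to0$. The claim follows because composition is continuous in $C^\infty_{\rm loc}$. ∎

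The theorem does not bound the size of the $v_i$.

### 4.3 Limitations

We say that $H$ **splits at $x_0$** if (1) holds near $(h,x)=(0,x_0)$ for some $k$ and some smooth $F_i$ with $\nabla F_i(x_0)\ne0$. This covers free Hamiltonians. It also covers conjugated shears with arbitrary potentials, since for example $V(q)=(V(q)+Mq_1)-Mq_1$.

**Theorem 3.** Let $\nabla H(x_0)=0$, and let the numbers $D^\alpha H(x_0)$, $|\alpha|\ge2$, be algebraically independent over $\mathbb Q$. Then $H$ does not split at $x_0$.

**Corollary 1.** For $H$ in a residual subset of $C^\infty(\mathbb R^{2d})$ and every compact $W$, an exact splitting into finitely many conjugated shears exists near $\{0\}\times W$ if and only if $W$ contains no equilibrium.

*Proof.* For a non-zero rational polynomial $P$ in the derivatives of order at least $2$, the jets with $\nabla H=0$ and $P=0$ form an algebraic set of codimension greater than $2d$. By Thom's transversality theorem, a residual set of $H$ avoids these countably many sets. Apply Theorem 3, or Theorem 1 on a neighborhood of $W$. ∎

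To prove Theorem 3 we take $x_0=0$ and work with formal power series over $\mathbb C$. Put $I_l=p_lq_l$ and $\theta_l=X_{I_l}$.

A **twist** is a formal symplectic family $x(t,\cdot)$ with $x(0,\cdot)=\mathrm{id}$ that preserves all $I_l$. Its generator commutes with all $I_l$, so it is a series in $(t,I)$. A twist is therefore the time-one map of a unique Hamiltonian $A(t,I)$ with $A(0,I)=A(t,0)=0$. These Hamiltonians add under composition.

Derivations of the field $\mathbb C$ act on series coefficientwise.

**Lemma 9.** Let $F_1,\dots,F_k\in\mathbb C[[x]]$ have non-zero linear parts. Put $x_i=\varphi_t^{F_i}\cdots\varphi_t^{F_1}$ and $x_0=\mathrm{id}$. If $x_k$ is a twist with Hamiltonian $A$, then for every derivation $\mathfrak d$ of $\mathbb C$ there are series $c(t)$ and $g_i(x)$ with
$$\mathfrak dA=c(t)+\sum_{i=0}^kg_i\circ x_i .$$

*Proof.* The hypothesis is a system of polynomial identities over $\mathbb Q$ among Taylor coefficients. It is preserved by the ring homomorphism $z\mapsto z+\varepsilon\,\mathfrak dz$, where $\varepsilon^2=0$. By variation of constants,
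$$\varphi_t^{F_i+\varepsilon\mathfrak dF_i}=\varphi_t^{F_i}\circ(\mathrm{id}+\varepsilon X_{A_i}),\qquad A_i=\int_0^t\mathfrak dF_i\circ\varphi^{F_i}_s\,ds .$$
The twist becomes $x_k\circ(\mathrm{id}+\varepsilon X_{\mathfrak dA})$. Comparing the terms in $\varepsilon$ gives $\mathfrak dA=c(t)+\sum_iA_i\circ x_{i-1}$. Since $X_{F_i}(0)\ne0$, we can solve $X_{F_i}f_i=\mathfrak dF_i$. Then $A_i\circ x_{i-1}=f_i\circ x_i-f_i\circ x_{i-1}$. ∎

We will show that such identities force $\partial_t\mathfrak dA$ to satisfy a differential equation that is independent of $\mathfrak d$. The substitution $q_l=I_l/p_l$ embeds $\mathbb C[[t,x]]$ in the first of the iterated Laurent series fields
$$\mathbb L=\mathbb C((p_1))\cdots((p_d))((I_1))\cdots((I_d))((t)),\qquad \mathbb K=\mathbb C((I_1))\cdots((I_d))((t)).$$
On $\mathbb L$ we have the commuting derivations $\partial_t$, $\partial_{I_l}$ and $\theta_l=-p_l\partial_{p_l}$. Let $\mathcal D$ be the ring of differential operators that they generate over $\mathbb L$. Let $\langle\cdot\rangle:\mathbb L\to\mathbb K$ be the coefficient of $p^0$. This average is $\mathbb K$-linear, commutes with these derivations, and vanishes on the image of each $\theta_l$.

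Fix $\xi\in\mathbb C^d\setminus\{0\}$ and put $y=\xi\cdot I$. Let $\partial_y$ be a constant combination of the $\partial_{I_l}$ with $\partial_yy=1$. Let $\mathcal D'$ be generated over $\mathbb L$ by $\partial_t$, the $\theta_l$, and the constant combinations of the $\partial_{I_l}$ that annihilate $y$. Then $\mathcal D'$ is Noetherian and $\mathcal D=\bigoplus_j\mathcal D'\partial_y^j$.

An operator $\partial_y^\nu+\sum_{j<\nu}Q_j\partial_y^j$ with $Q_j\in\mathcal D'$ is called **monic**. An element $e$ of a $\mathcal D$-module is **small** if a monic operator annihilates it. Equivalently, $\mathcal De$ is finitely generated over $\mathcal D'$. Hence the small elements form a submodule, and finitely many of them have a common monic annihilator. Products of monic operators are monic, so if $P$ is monic and $Pe$ is small, then $e$ is small.

We apply these notions to the module $\mathcal H=\mathbb L^{\mathbb N}$ of sequences, on which $\mathcal D$ acts termwise.

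We also need Gabber's theorem [8]. Let $\mathcal A$ be a filtered ring such that $\operatorname{gr}\mathcal A$ is a commutative Noetherian $\mathbb Q$-algebra, and let $\mathcal M$ be a finitely generated module with a good filtration. Then the radical of the annihilator of $\operatorname{gr}\mathcal M$ is closed under the Poisson bracket.

**Lemma 10.** Let $X=\sum_la_l\theta_l$, where $a_1,\dots,a_d\in\mathbb K$ are linearly independent over $\mathbb Q$. Let $e_0,e_1\in\mathcal H$ satisfy $\partial_te_0=0$ and $(\partial_t-X)e_1=0$, and let $f\in\mathbb K^{\mathbb N}$. If $u=e_0+e_1-f$ is small, then $\partial_tf$ is small.

*Proof.* The derivation $X$ multiplies the coefficient of $p^m$ by $-m\cdot a$, so its kernel in $\mathbb L$ is $\mathbb K$. Let $\mathcal H_0$ consist of the sequences annihilated by a non-zero operator in $\mathbb L[X]$. By the Wronskian criterion, these are the finite sums
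$$e=\sum_j\ell_jc_j,\qquad c_j\in\mathbb K^{\mathbb N},$$
with $\ell_j\in\mathbb L$ linearly independent over $\mathbb K$. Thus $\mathcal H_0$ is a $\mathcal D$-submodule that contains $f$. Inverting the Wronskian matrix $(X^i\ell_j)$ shows that $c_j\in\mathcal De$. Hence
$$\langle e\rangle\in\mathcal De\qquad\text{for all }e\in\mathcal H_0.\tag{5}$$

*Step 1: $e_1$ is small modulo $\mathcal H_0$.* Denote classes in $\mathcal H/\mathcal H_0$ by bars, and let $z\in\mathcal D\bar e_0\cap\mathcal D\bar e_1$. The derivatives of $\bar e_0$ up to a fixed order span a finite-dimensional $\mathbb L$-space that is stable under $\partial_t$. So a non-zero element of $\mathbb L[\partial_t]$ annihilates $z$. In the same way, so does a non-zero element of $\mathbb L[\partial_t-X]$.

Let $\mathfrak a$ be the $\mathbb L$-span of these two derivations and their iterated brackets. Let $\mathcal A$ be the ring generated by $\mathbb L$ and $\mathfrak a$, filtered by the degree in $\mathfrak a$. The radical of the annihilator of $\operatorname{gr}(\mathcal Az)$ contains the symbols of the two derivations. By Gabber's theorem it contains the symbols of all of $\mathfrak a$. So $\mathcal Az$ has finite dimension over $\mathbb L$, and a non-zero element of $\mathbb L[X]$ annihilates $z$. The definition of $\mathcal H_0$ then gives $z=0$.

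If $P$ is monic and $Pu=0$, then $P\bar e_1=-P\bar e_0$ lies in the intersection above. Therefore $P\bar e_1=0$.

*Step 2: an annihilator with coefficients in $\mathbb K$.* Now let $z$ be the class of $e_1$ in $\mathcal Q=\mathcal H/(\mathcal Du+\mathcal H_0)$. It is small by Step 1. It is also the class of $-e_0$, so $Xz=0$.

Let $V$ be the $\mathbb K$-span of all monomials in $\partial_t,\partial_{I_l},\theta_l$ applied to $z$. Commutation with $X$ lowers the degree in $(\partial_t,\partial_I)$. So $X$ acts on $V$ as a $\mathbb K$-linear, locally nilpotent map.

We claim that $\mathbb L\otimes_{\mathbb K}V\to\mathcal Q$ is injective. Otherwise its kernel meets $\mathbb L\otimes V'$ for some finite-dimensional $X$-stable $V'\subset V$. Take a basis of $V'$ in which $X$ is strictly triangular. Choose a non-zero kernel element $\zeta$ whose last non-zero coordinate has the least possible index and equals $1$. Then $X\zeta$ lies in the kernel and has a smaller last index, so $X\zeta=0$. The coefficient $\zeta_m\in V'$ of $p^m$ therefore satisfies $X\zeta_m=(m\cdot a)\zeta_m$. By nilpotency, $\zeta_m=0$ for $m\ne0$. Thus $\zeta$ is a non-zero element of $V\subset\mathcal Q$, which is a contradiction.

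Choose a monic $P$ with $P(a_lz)=0$ for all $l$. By the claim, these relations hold in $\mathbb L\otimes_{\mathbb K}V$, so they survive when we average the coefficients of $P$. We may therefore assume that $P$ has coefficients in $\mathbb K$. It then commutes with every $\theta_l$.

*Step 3: averaging.* Write $P(a_le_1)=u_l+\tau_l$ with $u_l\in\mathcal Du$ and $\tau_l\in\mathcal H_0$. From $\partial_tu=\sum_l\theta_l(a_le_1)-\partial_tf$ we obtain
$$e:=P\partial_tu-\sum_l\theta_lu_l=\sum_l\theta_l\tau_l-P\partial_tf\ \in\ \mathcal Du\cap\mathcal H_0 .$$
By (5), $\langle e\rangle=-P\partial_tf$ lies in $\mathcal Du$, so it is small. Hence $\partial_tf$ is small. ∎

*Proof of Theorem 3.* Let $H(0)=0$. The eigenvalues $\pm\lambda_l$ of the linearization have algebraically independent $\lambda_1,\dots,\lambda_d$, because the symmetric functions of the $\lambda_l^2$ are algebraically independent polynomials in the Hessian. In particular there are no resonances. So a formal symplectic map $\chi$ over $\mathbb C$ brings $H$ into Birkhoff normal form, $H\circ\chi=H_0(I)$.

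For a derivation $\mathfrak d$ of $\mathbb C$, we have $\chi+\varepsilon\mathfrak d\chi=\chi\circ(\mathrm{id}+\varepsilon X_B)$ for some series $B$. Therefore
$$\mathfrak dH_0=(\mathfrak dH)\circ\chi-X_{H_0}B,\qquad\text{and so}\qquad \mathfrak dH_0=\langle(\mathfrak dH)\circ\chi\rangle .$$
A derivation of $\mathbb C$ can take arbitrary values on an algebraically independent set. Hence $\mathfrak dH$ can be any series of order at least $2$, and $\mathfrak dH_0$ can be any series in $I$ without constant term.

Suppose that $H$ splits. Conjugating by $\chi$ writes the twist with Hamiltonian $tH_0$ as a product of formal flows whose Hamiltonians have non-zero linear parts. Cut this product after every partial product that is a twist. Each resulting segment is a twist, and none of its proper non-empty partial products is one. The Hamiltonians $A$ of the segments add up to $tH_0$.

In a segment with partial products $x_0,\dots,x_k$, put
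$$Y_i=\partial_t-\big((D_xx_i)^{-1}\partial_tx_i\big)\cdot\nabla_x .$$
Then $Y_i(g\circ x_i)=0$ for every $g$. Moreover $Y_0=\partial_t$ and $Y_k=\partial_t-\sum_la_l\theta_l$, where $a_l=\partial_t\partial_{I_l}A$.

For $0<i<k$, some $Y_iI_l$ is non-zero. Otherwise $I_l$ and $I_l\circ x_i$ would solve the same initial value problem for every $l$, and $x_i$ would be a twist. We can therefore choose $\xi$ with rationally independent entries such that $Y_iy\ne0$ for all these $i$ in all segments. Choose derivations $\mathfrak d_n$ with $\mathfrak d_nH_0=y^n$ for $n\ge1$.

We claim that for each segment the sequence $\partial_tf$ is small, where $f=(\mathfrak d_nA)_n$.

If $m\cdot a=0$ for some $m\in\mathbb Z^d\setminus\{0\}$, then $m\cdot\nabla_IA=0$ and hence $m\cdot\nabla_If=0$. This operator is monic after division by $m\cdot\xi$, so the claim holds.

Otherwise, Lemma 9 gives $f=c+\sum_ie_i$ with sequences satisfying $\partial_yc=0$ and $Y_ie_i=0$. For $0<i<k$ the operator $(Y_iy)^{-1}Y_i$ is monic. So $e_0+e_k-f$ is small, and Lemma 10 gives the claim.

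Summing over the segments shows that the sequence $(y^n)_n$ is small. On polynomials in $y$, a monic operator acts as an ordinary differential operator of some order $\nu$ with leading coefficient $1$. It cannot annihilate all of $y,\dots,y^{\nu+1}$, since their Wronskian is non-zero. This contradiction proves the theorem. ∎

## 5 Examples

### 5.1 Pendulum and Hénon–Heiles system

For $H=\frac12p^2-\cos q$, Theorem 1 applies to every compact set that avoids $\{0\}\times\pi\mathbb Z$, including sets that cross the separatrix. For the Hénon–Heiles system it applies to the bounded component of $\{E_1\le H\le E_2\}$ with $0<E_1<E_2<1/6$. This set is invariant, so a single splitting is exact on it for all $h\in\mathbb R$, also in the chaotic regime.

### 5.2 Linear systems

Theorem 3 needs some genericity assumption. Let $H$ be a nondegenerate quadratic form, such as $\frac12p^2+0.4pq+\frac12q^2$ from [10], and put $H_a=H(\cdot-a)$. Since $\varphi_h^{H_a}(x)=\Phi_hx+(\mathrm{id}-\Phi_h)a$, we have
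$$\Phi_h=\varphi_h^{H_a}\varphi_h^{-H_{2a}}\varphi_h^{H_a}.$$
For $a\ne0$, all three Hamiltonians are regular at the origin. So $H$ splits at its equilibrium.

### 5.3 An integrable system

Integrability does not remove the obstruction. Let $H$ be a function of the actions $\frac12(p_l^2+q_l^2)$ whose non-constant Taylor coefficients are algebraically independent. The coefficients of $H_0$ equal these numbers up to powers of $\sqrt{-1}$. So the derivations $\mathfrak d_n$ exist, and the proof of Theorem 3 shows that $H$ does not split at the origin.

## 6 Conclusion and Outlook

For a generic Hamiltonian, an exact splitting into conjugated shears exists precisely where there is no equilibrium. Away from equilibria, $N(d)$ stages suffice for every Hamiltonian and all step sizes. The same number of step-size dependent neurons then suffices in every $C^r$ norm.

These are existence results. The constant $N(d)$ is not explicit, and the conjugating maps contain exact flow maps at discrete times, so the construction does not yield a practical integrator.

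Three questions remain open. We do not know whether $N(d)$ can be chosen independently of $d$. Theorem 3 does not decide whether the pendulum splits at its equilibria, since its Taylor coefficients there are rational. Finally, Theorem 3 excludes only exact identities, and Theorem 2 might still extend to sets that contain equilibria.

## References

1. A. Banyaga. Sur la structure du groupe des difféomorphismes qui préservent une forme symplectique. *Comment. Math. Helv.* 53, 1978.
2. P. Berger and D. Turaev. Generators of groups of Hamiltonian maps. arXiv:2210.14710.
3. J. Bernier. Exact splitting methods for semigroups generated by inhomogeneous quadratic differential operators. *Found. Comput. Math.* 21, 2021.
4. M. Brandenbursky and J. Kędra. The autonomous norm on Ham(R²ⁿ) is bounded. arXiv:1603.02864.
5. L. Buhovsky and M. Stokić. Flexibility of the adjoint action of the group of Hamiltonian diffeomorphisms. arXiv:2303.04106.
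6. D. Burago, S. Ivanov and L. Polterovich. Conjugation-invariant norms on groups of geometric origin. *Adv. Stud. Pure Math.* 52, 2008.
7. S. K. Donaldson. Symplectic submanifolds and almost-complex geometry. *J. Differential Geom.* 44, 1996.
8. O. Gabber. The integrability of the characteristic variety. *Amer. J. Math.* 103, 1981.
9. A. Q. He. Integrable building blocks for symplectic neural networks: learned-type layers, fiber-preserving layers, and what a single layer can do. arXiv:2610.25023.
10. K. Janik and P. Benner. Time-adaptive SympNets for separable Hamiltonian systems. arXiv:2509.16026.
11. P. Jin, Z. Zhang, A. Zhu, Y. Tang and G. E. Karniadakis. SympNets: Intrinsic structure-preserving symplectic networks for identifying Hamiltonian systems. *Neural Networks* 132, 2020.
12. J. V. Pereira and L. Pirio. *An Invitation to Web Geometry.* Springer, 2015.
13. B. K. Tapley. Symplectic neural networks based on dynamical systems. arXiv:2408.09821.
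14. D. Turaev. Polynomial approximations of symplectic dynamics and richness of chaos in non-hyperbolic area-preserving maps. *Nonlinearity* 16, 2003.
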